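# Higher Order Scores and Minimax Estimation in Conditionally Parametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $X\in[0,1]^d$ has an unknown density bounded above and below, and that $Z$ given $X$ follows a smooth parametric family $p_{\theta(X)}$. Each coordinate $\theta_j(\cdot)$ is Hölder with its own known exponent $\beta_j$. We study estimation of $E\phi(\theta(X))$ for a smooth nonconstant $\phi$. Give the score $\partial^\nu p_\theta/p_\theta$ the weight $\nu\cdot\beta$, and let $s$ be the first weight at which the Bhattacharyya equations for $\phi$ have no solution.

Under a constant rank condition and a separation condition on the scores, we prove that the minimax rate is $n^{-\min(1/2,\,s/d)+o(1)}$. If also $s>d/2$ and no higher order score has weight exactly $d/2$, we obtain the exact local asymptotic minimax variance. It is the Bhattacharyya bound formed from the first order scores and all scores of weight below $d/2$. It can exceed the usual semiparametric bound, and it can jump infinitely often as smoothness decreases. Both conditions are automatic for an unrestricted categorical $Z$ parametrized by conditional probabilities. We give applications to Euclidean parameters, treatment effect heterogeneity and missing confounders.

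## 1 Introduction

Robins, Li, Tchetgen Tchetgen and van der Vaart (2008, 2016) proposed higher order scores and influence functions as a general basis for inference when nuisance functions are too rough for the first order theory of Bickel et al. (1993). Their optimality results concern doubly robust functionals, which they estimate efficiently when two Hölder exponents sum to more than half the covariate dimension. They largely deferred models that are not locally nonparametric. They also pointed out that a Hölder restriction does not restrict the scores, so that optimal procedures had to be found by separate calculations.

We show that in a broad class of models smoothness enters the theory of scores through one rule. We observe $n$ independent copies of $(X,Z)$, where $Z$ given $X$ has density $p_{\theta(X)}$ and $\theta_j(\cdot)$ has Hölder exponent $\beta_j$. The density of $X$ is bounded above and below but need not be smooth. The target is $\psi=E\phi(\theta(X))$. At a fixed parameter value $\theta$, consider the equations
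$$E_\theta\big[U(Z)\,\partial^\nu p_\theta(Z)/p_\theta(Z)\big]=\partial^\nu\phi(\theta).$$
Those with $|\nu|\le1$ define an uncentered influence function $U$. The rule is to add the remaining equations in increasing order of the weight $\nu\cdot\beta=\sum_j\nu_j\beta_j$. Let $s$ be the weight at which the system first becomes inconsistent at some $\theta$. Under the regularity, constant rank and separation assumptions of Section 2, we prove two results.

1. The minimax rate is $n^{-\min(1/2,\,s/d)+o(1)}$.
2. Suppose that $s>d/2$ and that no higher order equation has weight exactly $d/2$. Then the local asymptotic minimax variance is the least variance of an influence function that solves every equation of weight below $d/2$.

For instance, let $Z\mid X\sim N(\theta(X),1)$, and put $r=\max\{1,\lfloor d/(2\beta)\rfloor\}$. If $d/(2\beta)$ is not an integer, the minimax variance is
$$\operatorname{var}\phi(\theta(X))+\sum_{\nu=1}^{r}\frac{E\{\phi^{(\nu)}(\theta(X))^2\}}{\nu!}.\tag{1}$$
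First order theory keeps only the term $\nu=1$. Thus root-$n$ estimation can remain possible after the usual information bound has ceased to be uniformly attainable.

The rule has a simple interpretation. Exact values of $\theta_j$ at $n$ evenly spaced points determine it to within $n^{-\beta_j/d}$. A monomial with exponent $\nu$ in these errors has size $n^{-\nu\cdot\beta/d}$. The theorems say that the best possible procedure does as well as a first order estimator supplied with nuisance functions of this noiseless accuracy, and no better.

Ritov and Bickel (1990) showed that information bounds need not be attainable; see also Robins and Ritov (1997). Thresholds for the root-$n$ rate were found for density functionals by Birgé and Massart (1995), and for doubly robust functionals by Robins et al. (2008, 2009). Liu et al. (2017) removed smoothness of the covariate density from the latter result. Recent papers study slower rates under a rough design for particular parameters (Aronow and Lopatto, 2026; Hou and Li, 2026; Park, 2026). We claim no novelty for the doubly robust special case.

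Projection on higher order scores goes back to Bhattacharyya (1946). Small and McLeish (1994), Waterman and Lindsay (1996) and Bonhomme et al. (2024) used it to reduce sensitivity to nuisance parameters, and related calculations arise in mixture models (Pfanzagl, 1990). Mackey et al. (2018) and Chernozhukov and Shi (2026) give other higher order corrections. Our contribution is to determine which scores must be included at a given smoothness, to prove that every estimator pays for them, and to attain the resulting bound.

The paper is organized as follows. Section 2 defines the models and states the main theorems. Section 3 constructs the estimator, and Section 4 gives the lower bounds. Section 5 treats Euclidean parameters. Section 6 takes up two problems raised by Robins et al. (2016): the second moment of the treatment effect when the propensity score is unknown, and the passage from full data to incomplete data. The longer proofs are in the Appendix.

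Some restrictions deserve mention. All nuisance functions depend on the same $X$, and their exponents are known. We do not determine the factor $n^{o(1)}$, or the constant when a weight equals $d/2$. Our estimator splits the sample many times and is intended to establish what is attainable asymptotically.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or on the law in the model. We write $a_n\asymp b_n$ when $a_n/b_n$ is bounded away from zero and infinity.

## 2 Theory of Weighted Higher Order Scores

### 2.1 The class of models

Let $\|f\|_\beta$ be the largest of the supremum norms of the derivatives of $f$ of order less than $\beta$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of its derivatives of order $\lceil\beta\rceil-1$. The model $\mathcal M$ is defined by three assumptions.

**Ai)** $X$ has a density $g$ on $[0,1]^d$ with $\underline g\le g\le\overline g$, where $0<\underline g<1<\overline g$.

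**Aii)** Given $X=x$, $Z$ has density $p_{\theta(x)}$ with respect to a fixed measure. The function $\theta(\cdot)$ takes values in a compact box $\Theta\subset\mathbb R^J$ with nonempty interior. It satisfies $\|\theta_j\|_{\beta_j}\le C_0$, where $\beta_j>0$ and $\Theta\subset(-C_0,C_0)^J$.

**Aiii)** On an open box $\Theta^+\supset\Theta$, the family is identifiable and has nonsingular Fisher information, and $p_\theta(z)$ is positive and infinitely differentiable in $\theta$. There is a function $D(z)\ge1$ such that
$$|\partial^\nu\log p_\theta|\le C_\nu D^{|\nu|}\quad(\nu\ne0),\qquad \sup_{\theta\in\Theta^+}E_\theta e^{cD}<\infty .$$
The function $\phi$ is infinitely differentiable on $\Theta^+$ and is not constant on $\Theta$.

The moment condition holds for smooth parametrizations of regular exponential families over compact sets. It gives
$$|\partial^\nu p_\theta|\le C_\nu D^{|\nu|}p_\theta,\qquad p_{\theta'}\le p_\theta\, e^{C|\theta'-\theta|D},\tag{2}$$
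which justifies every differentiation under the integral below. The minimax risk for $\psi=E\phi(\theta(X))$ is
$$\mathcal R_n=\inf_{\widehat\psi}\sup_{\mathcal M}\{E(\widehat\psi-\psi)^2\}^{1/2}.$$

### 2.2 Influence functions of a given level

For a multi-index $\nu$, write $S_\nu=\partial^\nu p_\theta/p_\theta$, so that $S_0=1$. For $t\ge0$, put
$$N_t=\{\nu:\ |\nu|\le1\ \text{ or }\ \nu\cdot\beta\le t\}.$$

**Definition 1.** An influence function of level $t$ for $\phi$ at $\theta$ is a function $U\in L_2(p_\theta)$ such that
$$E_\theta[US_\nu]=\partial^\nu\phi(\theta)\qquad\text{for all }\nu\in N_t.\tag{3}$$
The index $s(\phi)$ is the least $t$ for which (3) has no solution at some interior point of $\Theta$. It is infinite if there is no such $t$.

We abbreviate $s(\phi)$ to $s$, and write $s(\theta_j)$ for the index of the $j$th coordinate function. The first order equations are always solvable. Hence a finite index is the weight of some $\nu$ with $|\nu|\ge2$, and every index is at least $2\min_j\beta_j$.

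Equation (3) says that the Taylor expansion of the bias $E_{\theta'}U-\phi(\theta')$ about $\theta'=\theta$ has no monomial with exponent in $N_t$. Let $\Gamma_t(\theta)$ be the Gram matrix of $(S_\nu)_{\nu\in N_t}$ and $\Gamma_t^+$ its Moore–Penrose inverse. When (3) is solvable, its solution of least variance is
$$U_t(z;\theta)=(\partial^\nu\phi(\theta))_{\nu\in N_t}^T\ \Gamma_t^+(\theta)\ (S_\nu(z;\theta))_{\nu\in N_t}.\tag{4}$$

We use two further assumptions.

**Aiv) Constant rank.** For each $t\le d/2$, the rank of $\Gamma_t(\theta)$ is constant on $\Theta^+$.

**Av) Separation.** For each $j$, $s(\theta_j)\ge\alpha_j$, where $\alpha_j=\min(\beta_j,d/2)$.

Separation prevents oscillations in rough coordinates from imitating a large change in a smoother coordinate.

**Lemma 2.** Assume Aiii).

(a) If the scores in $N_{d/2}$ are linearly independent at each $\theta\in\Theta^+$, then Aiv) and Av) hold.

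(b) If $Z$ takes $J+1$ values, then Aiv) holds and the first order influence function is unique. In this case $s$ is the least weight of a monomial in its bias whose coefficient does not vanish identically on $\Theta$.

(c) If $\max_j\alpha_j\le2\min_j\beta_j$, then Av) holds.

(d) If $\theta_j=E_\theta T/E_\theta T'$ for bounded statistics with $E_\theta T'>0$, then $s(\theta_j)>\beta_j$. In particular, Av) holds if all coordinates are conditional probabilities.

**Proof.** In (a), every system of level at most $d/2$ is solvable. In (b), the constant and the first order scores form a basis for all functions of $Z$. Part (c) follows from $s(\theta_j)\ge2\min_i\beta_i$. For (d), the function $U=\theta_j+(T-\theta_jT')/E_\theta T'$ has bias
$$(\theta_j'-\theta_j)\{E_{\theta'}T'/E_\theta T'-1\}.$$
Every monomial here has degree at least two and contains $\theta_j'-\theta_j$. ∎

**Lemma 3.** Assume Aiii) and Aiv), and let $t\le d/2$ and $t<s$. Then $U_t$ solves (3) on all of $\Theta$. After modification outside a neighborhood of $\Theta$, it is smooth on $\mathbb R^J$ and each of its $\theta$-derivatives is bounded by $CD^C$. There is a finite set $N'$ disjoint from $N_t$ such that, for $\theta'\in\Theta$ and $|\theta-\theta'|\le c$,
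$$\big|E_{\theta'}U_t(Z;\theta)-\phi(\theta')\big|\le C\sum_{\nu\in N'}|(\theta'-\theta)^\nu|.\tag{5}$$

**Proof.** The Moore–Penrose inverse of a smooth matrix of constant rank is smooth. Thus (4) is smooth, and (3) extends to the boundary of $\Theta$. Multiplication by a cutoff function gives the derivative bounds, by (2).

Expand the bias in $\theta'$ about $\theta$, with remainder $O(|\theta'-\theta|^M)$, where $M>|\nu|$ for all $\nu\in N_t$. For $\nu\in N_t$, the coefficient is a smooth function of $\theta$ that vanishes on the box $\Theta$. All its derivatives therefore vanish at $\theta'$, and it is itself $O(|\theta'-\theta|^M)$. Take $N'=\{\nu\notin N_t:|\nu|\le M\}$. ∎

### 2.3 The main theorems

**Theorem 4 (Minimax rate).**

(a) Under Ai)–Av), $\mathcal R_n=n^{-\min(1/2,\,s/d)+o(1)}$. If $s>d/2$, then $\mathcal R_n\asymp n^{-1/2}$.

(b) Under Ai)–Aiii) alone, $s<d/2$ implies $n^{1/2}\mathcal R_n\to\infty$. This remains true if $X$ is known to be uniform.

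Call $\beta$ *noncritical* if no $\nu$ with $|\nu|\ge2$ has weight $d/2$. Call $(\theta_0(\cdot),g_0)\in\mathcal M$ *interior* if $\theta_0$ takes values in the interior of $\Theta$, its Hölder norms are less than $C_0$, and $\underline g<\inf g_0\le\sup g_0<\overline g$. Neighborhoods are defined by the norms $\|\theta_j\|_{\beta_j}$ and $\|g\|_\infty$.

**Theorem 5 (Efficiency bound).** Assume Ai)–Av) and $s>d/2$. Put
$$V(\theta,g)=\operatorname{var}\{U_{d/2}(Z;\theta(X))\}.$$

(a) There is an estimator such that
$$\widehat\psi=\frac1n\sum_{i=1}^nU_{d/2}(Z_i;\theta(X_i))+\varepsilon_n,\qquad \sup_{\mathcal M}nE\varepsilon_n^2\to0.$$

(b) If $\beta$ is noncritical, then for every neighborhood $\mathcal N$ in $\mathcal M$ of an interior point $(\theta_0,g_0)$,
$$\liminf_{n\to\infty}\ \inf_{\widehat\psi}\ \sup_{\mathcal N}\ nE(\widehat\psi-\psi)^2\ge V(\theta_0,g_0).$$
In this case $n\mathcal R_n^2\to\sup_{\mathcal M}V$.

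The usual efficient influence function is $U_0-\psi$, and $U_0$ is the projection of $U_{d/2}$ on the scores with $|\nu|\le1$. Under the hypotheses of (b), the usual bound is therefore the local minimax variance exactly when $U_0$ already solves all equations of level $d/2$ at $\theta_0(X)$, almost surely.

**Example 1: Normal responses.** For $N(\theta,1)$, the $S_\nu$ are the Hermite polynomials in $Z-\theta$. They are orthogonal with squared norms $\nu!$. Thus $s=\infty$, Lemma 2(a) applies, and $V$ is given by (1). For $\phi(\theta)=e^\theta$ it jumps at each of $\beta=d/4,d/6,d/8,\dots$.

**Example 2: Binomial responses.** With $K$ trials and success probability $\theta$ bounded away from 0 and 1, the scores $S_0,\dots,S_K$ form a basis and the later scores vanish. Assumptions Aiv) and Av) hold. Unless $\phi$ is a polynomial of degree at most $K$ on $\Theta$, we have $s=(K+1)\beta$. The root-$n$ threshold is then $\beta=d/\{2(K+1)\}$.

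## 3 A Truncated Parameter and Its Estimation

Assume Ai)–Av) in this section. If $s>d/2$, put $U=U_{d/2}$. Otherwise put $U=U_t$, where $t<s$ and no weight lies in $(t,s)$. Likewise, let $U^j$ be the function (4) for $\theta_j$, at a level $t_j<\alpha_j$ with no weight in $(t_j,\alpha_j)$. Write $\mathbf U=(U^1,\dots,U^J)^T$. All these functions are extended as in Lemma 3.

### 3.1 The truncation bias

Fix a small $\delta>0$. Partition $[0,1]^d$ into $k=h^{-d}\asymp n^{1-\delta}$ cubes of side $h$. On a cube $Q$, let $v(x)$ be the vector of monomials of degree less than $\max_j\beta_j$, in coordinates that map $Q$ to the unit cube. Write $E_Q$ for expectation given $X\in Q$, and put
$$\Sigma=E_Q[vv^T],\qquad \Pi f=v^T\Sigma^{-1}E_Q[vf].$$
By Ai), the eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$. Hence $\Pi$ is bounded in supremum norm, and $\|\Pi\theta_j-\theta_j\|_\infty\le Ch^{\beta_j}$.

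There are a bounded vector statistic $T(Z)$ and a smooth compactly supported map $H$ such that $H(E_\theta T)=\theta$ on $\Theta$. To see this, note that nonsingular information gives, at each $\theta$, bounded statistics whose means have an invertible Jacobian. Identifiability separates any two parameter values by an indicator. By compactness, finitely many such statistics embed a slightly larger box, and an embedding has a smooth left inverse.

On $Q$, define polynomials $\theta^{(l)}(x)=A_l^Tv(x)$ recursively by
$$\theta^{(0)}=H(E_QT),\qquad A_{l+1}=\Sigma^{-1}E_Q\big[v(X)\,\mathbf U(Z;\theta^{(l)}(X))^T\big].\tag{6}$$
Each step regresses an influence function on the covariates, as in the pseudo-outcome regression of Kennedy (2023). A fixed number of steps brings every coordinate to its own accuracy.

**Lemma 6.** For some fixed $L$,
$$\|\theta^{(L)}_j-\theta_j\|_\infty\le Ch^{\alpha_j},\qquad \big|E[U(Z;\theta^{(L)}(X))\mid X]-\phi(\theta(X))\big|\le Ch^{s'}.$$
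Here $s'=s$ if $s\le d/2$, and $s'$ is a number greater than $d/2$ if $s>d/2$.

**Proof.** For $|\nu|\ge2$,
$$\nu\cdot\alpha\ge\min\{\nu\cdot\beta,\ d/2+\min_j\alpha_j\},\tag{7}$$
because $\nu\cdot\alpha=\nu\cdot\beta$ unless $\nu$ involves a coordinate with $\alpha_j=d/2$.

Put $a=\min(1,\min_j\alpha_j)$. We show by induction that
$$\|\theta_j^{(l)}-\theta_j\|_\infty\le Ch^{\min\{\alpha_j,(l+1)a\}}.$$
This holds for $l=0$, since $\theta(\cdot)$ varies by at most $Ch^a$ on $Q$. By (5) and (6),
$$\|\theta_j^{(l+1)}-\theta_j\|_\infty\le Ch^{\beta_j}+C\sum_\nu\prod_i\|\theta_i^{(l)}-\theta_i\|_\infty^{\nu_i}.$$
The sum is finite, and each $\nu$ in it has $|\nu|\ge2$ and $\nu\cdot\beta\ge\alpha_j$. If $\alpha_i\le(l+1)a$ for every $i$ occurring in $\nu$, the product is $O(h^{\nu\cdot\alpha})=O(h^{\alpha_j})$ by (7). Otherwise one factor is $O(h^{(l+1)a})$ and another is $O(h^a)$. This completes the induction.

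Take $L$ with $(L+1)a\ge d/2$. The second assertion follows by applying (5) and (7) to $U$. ∎

### 3.2 The estimator, its estimation bias and its variance

Reserve $\lfloor n/\log n\rfloor$ observations for training. By Ai) and a Chernoff bound, every cube contains at least $m\asymp n^\delta/\log n$ of them, except with probability at most $ke^{-cm}$. Condition on their cube labels. The first $m$ observations in each cube are then independent draws from the law given $X\in Q$, independently across cubes. Split them into a large fixed number of batches.

Fix an integer $M>2/\delta$. Call a statistic $\widehat a$ *accurate* for a bounded quantity $a$ if
$$|E\widehat a-a|\le Cm^{-M/2},\qquad \|\widehat a-a\|_{L_q}\le C_qm^{-1/2}\quad\text{for every }q<\infty .$$
Batch means of variables with bounded moments of all orders are accurate. So are products of independent accurate statistics. The next lemma is a finite dimensional form of the higher order correction of Robins et al. (2008); see also Koltchinskii and Li (2023).

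**Lemma 7.** Let $\widehat a_0,\dots,\widehat a_{M-1}$ be independent and accurate for $a$. Suppose that the derivatives of $F$ through order $M$ are bounded by $K$, and put
$$\widehat F=\sum_{i=0}^{M-1}\frac1{i!}\nabla^iF(\widehat a_0)[\widehat a_1-\widehat a_0,\dots,\widehat a_i-\widehat a_0].\tag{8}$$
Then
$$|E\widehat F-F(a)|\le CKm^{-M/2},\qquad \|\widehat F-F(a)\|_{L_q}\le C_q\{|\nabla F(a)|m^{-1/2}+K/m\}.$$

**Proof.** Taking expectation given $\widehat a_0$ replaces each $\widehat a_i$, $i\ge1$, by its mean. Replacing these means by $a$ changes $E\widehat F$ by at most $CKm^{-M/2}$. What remains is the Taylor polynomial for $F(a)$, whose error is at most $CK|\widehat a_0-a|^M$.

For the second bound, the terms $i=0,1$ sum to $F(a)+\nabla F(a)(\widehat a_1-a)$ up to an error of $L_q$ norm $O(K/m)$. Every later term also has norm $O(K/m)$. ∎

Lemma 7 gives accurate estimators of $A_0$ and $\Sigma^{-1}$. For the latter, use a smooth compactly supported function that equals the matrix inverse on the possible values of $\Sigma$.

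Suppose that $A_l$ has an accurate estimator. Form $M$ independent copies of it, and for each $(x,z)$ apply (8) to $F(A)=\mathbf U(z;A^Tv(x))$. Here $K=CD(z)^C$. Call the result $\widehat{\mathbf U}(x,z)$, and average $v(X)\widehat{\mathbf U}(X,Z)^T$ over a fresh batch. By Lemma 7 and Minkowski's inequality, this average is accurate for the expectation in (6). Multiplying by an independent accurate estimator of $\Sigma^{-1}$ gives one for $A_{l+1}$. Hence $A_L$ has an accurate estimator that uses a fixed number of batches.

Finally, apply (8) to $F(A)=U(z;A^Tv(x))$, using independent accurate estimators of $A_L$. Call the result $\widehat U(x,z)$. If some cube has too few observations, set $\widehat U=0$. With $\mathbb P'$ denoting the average over the observations not used in training, our estimator is
$$\widehat\psi=\mathbb P'\widehat U.$$

**Proposition 8.** Let $U^\circ(x,z)=U(z;\theta(x))$. Uniformly over $\mathcal M$ and over fixed measurable functions $w(x)$ bounded by a given constant,
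$$E\big\{\mathbb P'[w(\widehat U-U^\circ)]\big\}^2\le Ch^{2s'}+o(1/n).$$

The proof is in the Appendix.

## 4 Rates of Convergence and Minimaxity

The first lower bound shows that a score of weight below $d/2$ acts like an ordinary tangent direction, even when it lies outside the tangent space. Put
$$N^-=\{\nu:|\nu|\le1\text{ or }\nu\cdot\beta<d/2\}.$$

**Proposition 9.** Assume Ai)–Aiii). Let $(\theta_0,g_0)$ be interior, with expectation $E_0$, and let $\mathcal N$ be a neighborhood of it. Let $a_\nu(x)$, $\nu\in N^-$, be continuous functions with $E_0a_0(X)=0$. Then
$$\liminf_{n\to\infty}\inf_{\widehat\psi}\sup_{\mathcal N}nE(\widehat\psi-\psi)^2\ \ge\ \frac{\big\{E_0\sum_\nu a_\nu(X)\,\partial^\nu\phi(\theta_0(X))\big\}^2}{E_0\big\{\sum_\nu a_\nu(X)\,S_\nu(Z;\theta_0(X))\big\}^2},\tag{9}$$
where $0/0=0$ and a positive number divided by zero is infinite.

If $a_0=0$, the bound holds with $g$ fixed at $g_0$. If $\beta_j\ge d/2$, and both $\theta_{0j}$ and the coefficient of its first order score are constant, the bound holds with $\theta_j$ restricted to constant functions.

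The second lower bound uses the roughness of the design. It applies moment matching (Lepski et al., 1999; Wang et al., 2008) to the masses of small cubes, as Wu and Yang (2016) and Zeng et al. (2024) do for discrete distributions.

**Proposition 10.** Assume Ai)–Aiii) and Av), and let $s<d/2$. For every $\delta>0$, we have $\mathcal R_n\ge c_\delta n^{-(1+\delta)s/d}$ for all large $n$.

Both propositions are proved in the Appendix. We shall also use the following consequence of Definition 1. If $s<\infty$, the finite linear system (3) is inconsistent at level $s$ at some interior $\theta_0$. There are then numbers $c_\nu$, $\nu\in N_s$, such that
$$\sum_\nu c_\nu\,\partial^\nu p_{\theta_0}=0\ \text{ almost everywhere},\qquad \sum_\nu c_\nu\,\partial^\nu\phi(\theta_0)=1.\tag{10}$$
Integrating the first identity gives $c_0=0$.

**Proof of Theorems 4 and 5.** The variable $U^\circ(X,Z)$ has mean $\psi$ and bounded variance. Proposition 8 with $w=1$ gives
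$$\mathcal R_n\le C\{n^{-1/2}+n^{-(1-\delta)s'/d}\}.$$
If $s>d/2$, choose $\delta$ with $(1-\delta)s'>d/2$. The training fraction tends to zero, so Theorem 5(a) follows.

For a lower bound $cn^{-1/2}$, apply (9) with one first order score, at a constant interior $\theta_0$ where $\nabla\phi\ne0$. Together with Proposition 10, and since $\delta$ is arbitrary, this proves Theorem 4(a). For Theorem 4(b), take the constant $\theta_0$ in (10), with $g_0=1$ and $a_\nu=c_\nu$. The right side of (9) is infinite.

If $\beta$ is noncritical, then $N^-=N_{d/2}$. By (4) and Aiv), we can write $U_{d/2}-\psi=\sum_\nu a_\nu S_\nu$ at $(\theta_0,g_0)$ with continuous coefficients and $a_0=\phi(\theta_0)-\psi$. The denominator in (9) is $V$. By (3), the numerator is $\{E_0[U_{d/2}(U_{d/2}-\psi)]\}^2=V^2$. This proves the local bound in Theorem 5(b). Interior points are dense in $\mathcal M$ in supremum norm, and $V$ is continuous in that norm. Part (a) now gives the limit of $n\mathcal R_n^2$. ∎

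**Remark 11.** Separation cannot simply be omitted. Let $Z\in\{0,1,2,3\}$, let $\Theta$ be a small box about the origin, and put
$$\big(P_\theta(Z=j)-\tfrac14\big)_{j=1}^3=(\theta_1,\ \theta_1^2+2\theta_2,\ \theta_3-\theta_1\theta_2),\qquad \phi=\theta_2^2+\theta_1^2\theta_2-\theta_1\theta_3 .$$
Take $\beta_2=\beta_3=d$ and $\beta_1<d/16$. Both $p_\theta$ and $\phi$ are annihilated by $\partial_1^3$ and by $\partial_1^2-\partial_2-\theta_1\partial_3$. The first order influence function therefore has level $d/2$, so $s>d/2$. Assumption Aiv) holds by Lemma 2(b).

Now let $h^{-d}\asymp n^2\log n$, $\epsilon=ch^{\beta_1}$ and $g=1$. Compare the constant function $(0,\epsilon^2/2,0)$ with $(\epsilon\sum_l\xi_l\chi_l,0,0)$. Here the $\xi_l$ are independent random signs, and the $\chi_l$ are smooth bumps of width $O(h)$ on a grid, with $\sum_l\chi_l^2=1$. With probability tending to one, no bump meets two design points. On that event the responses have the same law in the two cases. The values of $\psi$ are $\epsilon^4/4$ and $0$, and $n^{1/2}\epsilon^4\to\infty$. Hence root-$n$ estimation is impossible.

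## 5 Euclidean Parameters and a Higher Order Efficient Score

Let $\theta=(\tau,\eta)$, and let $\mathcal M_0$ be the submodel in which the real parameter $\tau$ does not depend on $x$. Assign $\tau$ the exponent $d$, so that no higher order score in $N_{d/2}$ involves it. Let $S^*$ be the residual from projecting the score for $\tau$ on all other scores in $N_{d/2}$. Put
$$i(\theta)=E_\theta(S^*)^2,\qquad I=E\,i(\theta(X)).$$
Thus $S^*$ is a projected score in the sense of Waterman and Lindsay (1996), with the projection space selected by smoothness.

**Theorem 12.** Assume Ai)–Aiii), and let $\beta$ be noncritical.

(a) If $i(\theta)=0$ at an interior point of $\Theta$, no estimator of $\tau$ has root mean squared error $O(n^{-1/2})$ uniformly on $\mathcal M_0$.

(b) If Aiv) and Av) hold, then $i>0$ on $\Theta$, and some estimator satisfies $nE(\widehat\tau-\tau)^2-1/I\to0$ uniformly on $\mathcal M_0$. The local lower bound of Theorem 5(b) holds in $\mathcal M_0$ with $1/I$ in place of $V$.

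**Proof.** For (a), apply (9) with $\phi=\tau$, a constant $\theta_0$ at which $i=0$, and the coefficients that define $S^*$. The numerator is 1 and the denominator is 0.

For (b), Av) and noncriticality give $s(\tau)>d/2$. By Lemma 3, the equations for $\tau$ are solvable on $\Theta$. Hence $i>0$ and $U_{d/2}=\tau+S^*/i$. In particular, $i$ is continuous and bounded away from zero, and $S^*$ has continuous coefficients. The coefficient of the score for $\tau$ equals 1. Proposition 9 gives the lower bound $1/I$.

For the upper bound, reserve a further $\lfloor n/\log n\rfloor$ observations. On each cube apply $H$ to the mean of $T(Z)$ and project on $\Theta$. This gives an estimator $\widetilde\theta$ that is uniformly consistent in integrated mean square. Put $w=i(\widetilde\theta)$ and $\widehat\tau=\mathbb P'[w\widehat U]/\mathbb P'w$. By Proposition 8 with $\delta$ small,
$$\widehat\tau-\tau=\mathbb P'[wS^*/i]\big/\mathbb P'w+o_{L_2}(n^{-1/2}).$$
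Given $w$ and the covariates, the first term has mean zero. Its variance, multiplied by $n$, is $\{1+o(1)\}\mathbb P'[w^2/i]/(\mathbb P'w)^2$. This is bounded and differs from $1/I$ by $o_P(1)$, uniformly. ∎

**Example 3: The conditional odds ratio in a randomized trial.** A dose $A$ takes $K\ge2$ values with known positive probabilities, independently of $X$. The response $Y$ is Bernoulli with mean $\mu_A=\operatorname{expit}\{\tau A+\eta(X)\}$, and $\eta$ has a noncritical exponent $\beta$. Suppose that $\tau\ne0$ and all $\mu_a<1/2$ on $\Theta^+$. Put $r=\max\{1,\lfloor d/(2\beta)\rfloor\}$.

The $\nu$th score for $\eta$ is $Y-\mu_A$ times a polynomial in $\mu_A$ of degree exactly $\nu-1$. Hence
$$i(\theta)=\min_{\deg P<r}E_\theta\big[\mu_A(1-\mu_A)\{A-P(\mu_A)\}^2\big].$$
If $r\ge K$, interpolation gives $i=0$. If $r<K$, then $i>0$. Otherwise the logit function would agree with a polynomial of degree less than $r$ at $r+1$ points of $(0,1/2)$, although its $r$th derivative has no zero there. In this case the scores are linearly independent, and Lemma 2(a) applies.

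Thus $\tau$ is estimable at the root-$n$ rate if and only if $\beta>d/(2K)$. The minimax variance is then $1/E\,i(\theta(X))$. The usual information corresponds to restricting $P$ to constants.

## 6 Treatment Effect Heterogeneity and Missing Data

In this section all variables other than $X$ are binary, Ai) and Aii) hold, and all cell probabilities are positive on $\Theta$. Lemma 2(b) applies, so $s$ can be read from the bias of the first order influence function. In particular, $U_{d/2}=U_0$ when $s>d/2$. We write $\Delta$ for a true value minus a working value.

### 6.1 The second moment of the treatment effect

Let $\pi(x)=P(A=1\mid X=x)$ and $E[Y\mid A,X]=b(X)+A\gamma(X)$. Robins et al. (2016) treated $E\gamma(X)^2$ when $\pi$ is known. We allow all three functions to be unknown.

**Theorem 13.** For $\psi=E\gamma(X)^2$,
$$s=\min\{2\beta_\gamma,\ \beta_\pi+\beta_b,\ \beta_\pi+\beta_\gamma\}.$$
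The usual information bound is uniformly attainable if $s>d/2$, and $n^{1/2}\mathcal R_n\to\infty$ if $s<d/2$. The rate in Theorem 4(a) holds whenever $\beta_\pi+\beta_b\ge\min(\beta_\gamma,d/2)$.

**Proof.** The influence function for $\gamma$ is
$$U^\gamma=\gamma+\frac{A(Y-b-\gamma)}{\pi}-\frac{(1-A)(Y-b)}{1-\pi},$$
and its bias is
$$B=\Delta\pi\left\{\frac{\Delta\gamma}{\pi}+\frac{\Delta b}{\pi(1-\pi)}\right\}.$$
The influence function for $\gamma^2$ is $2\gamma U^\gamma-\gamma^2$, with bias $2\gamma B-(\Delta\gamma)^2$. This gives $s$. Lemma 2(d) covers $\pi$ and $b$, while $s(\gamma)=\beta_\pi+\min(\beta_b,\beta_\gamma)$. Thus Av) holds under the last inequality of the theorem, and in particular when $s>d/2$. Apply Theorems 4 and 5. ∎

### 6.2 A confounder missing at random

Let the full data be $(X,L,A,Y)$, with parameters
$$q=P(L=1\mid X),\quad \pi_l=P(A=1\mid L=l,X),\quad b_{al}=E[Y\mid A=a,L=l,X].$$
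The vector $W=(A,Y)$ is always observed. The confounder $L$ is observed when $R=1$, where $P(R=1\mid X,L,W)=\rho_W(X)$. Give the four groups of functions exponents $\beta_q,\beta_\pi,\beta_b,\beta_\rho$. Let $\underline\beta$ and $\overline\beta$ be the least and the greatest of the first three.

**Theorem 14.** For the average treatment effect $\psi=E\{b_{1L}(X)-b_{0L}(X)\}$,
$$s=\min\{\beta_\pi+\beta_b,\ \beta_\rho+\underline\beta\}.$$
The usual information bound is uniformly attainable if $s>d/2$, and $n^{1/2}\mathcal R_n\to\infty$ if $s<d/2$. The rate in Theorem 4(a) holds whenever $\beta_\rho+\underline\beta\ge\min(\overline\beta,d/2)$.

**Proof.** The observed $Z$ has twelve values, and there are eleven parameters. A full data influence function $U^F$ maps to
$$U=\frac R{\rho_W}U^F+\Big(1-\frac R{\rho_W}\Big)E_\theta[U^F\mid W]$$
(Robins, Rotnitzky and Zhao, 1994). The bias of $U$ is that of $U^F$ plus
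$$\sum_w\frac{\Delta\rho_w}{\rho_w}\,E_{\theta'}\big[1\{W=w\}\{U^F-E_\theta[U^F\mid W]\}\big].\tag{11}$$
The expectations in (11) vanish when the full data parameters are unchanged. So every monomial in (11) has weight at least $\beta_\rho+\underline\beta$.

For the treatment effect, the bias of $U^F$ is
$$\sum_lP_{\theta'}(L=l)\,\Delta\pi_l\left\{\frac{\Delta b_{1l}}{\pi_l}+\frac{\Delta b_{0l}}{1-\pi_l}\right\},$$
whose least weight is $\beta_\pi+\beta_b$. In (11), the coefficient of $\Delta\rho_w\Delta\theta_j$ is a positive multiple of the covariance, given $W=w$, of $U^F$ and the full data score for $\theta_j$. Take $w=(1,1)$. The scores for $q$, $\pi_1$ and $b_{11}$ each differ between $L=0$ and $L=1$. So does $U^F=b_{1L}-b_{0L}+(1-b_{1L})/\pi_L$, at some interior parameter value. Since $L$ is binary, the three covariances are nonzero there. This gives $s$.

Finally, apply (11) and the proof of Lemma 2(d) to each full data coordinate. We obtain $s(\theta_j)\ge\min(\beta_j,\beta_\rho+\underline\beta)$. Lemma 2(d) covers the $\rho_w$ directly. Hence Av) holds under the last inequality of the theorem, and in particular when $s>d/2$. Apply Theorems 4 and 5. ∎

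With full data, the smoothness of $q$ does not enter the threshold. With a missing confounder it does.

## 7 Appendix

**Proof of Proposition 8.** The event that some cube has too few training observations contributes $o(1/n)$, so we work on its complement. Let $P$ denote integration over a new observation. By Lemmas 6 and 7,
$$E\,P(\widehat U-U^\circ)^2\le C(m^{-1}+h^{2\min_j\alpha_j})\to0.$$
Hence $(\mathbb P'-P)[w(\widehat U-U^\circ)]$ has second moment $o(1/n)$.

Put $F_Q(A)=E_Q[w(X)U(Z;A^Tv(X))]$. Its derivatives through order $M$ are bounded. Formula (8) is linear in $F$, so
$$P[w(\widehat U-U^\circ)]=\sum_QP(X\in Q)\big\{\widehat F_Q-E_Q[w\phi(\theta)]\big\}.$$
By Lemmas 6 and 7, the mean of this sum is $O(h^{s'}+m^{-M/2})$, and $m^{-M/2}=o(1/n)$.

The bias in (5) is $O(|\theta-\theta'|^2)$, so its gradient in $\theta$ vanishes at $\theta=\theta'$. It follows that $|\nabla F_Q(A_L)|\le Ch^{\min_j\alpha_j}$. The $\widehat F_Q$ are independent, and $P(X\in Q)\le C/k$. By Lemma 7, the variance of the sum is at most
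$$\frac C{km}\big(h^{2\min_j\alpha_j}+m^{-1}\big).$$
This is $o(1/n)$, because $km\asymp n/\log n$. ∎

**A construction used in both lower bounds.** Partition $[0,1]^d$ into $k=h^{-d}\asymp n^{1+\delta}$ cubes $Q$ with centers $x_Q$. Let $0\le\chi\le1$ be smooth, supported in the open unit cube, and equal to 1 on a subcube of volume $1-\kappa$. Let $\chi_Q$ be its copy on $Q$, and let $Q^\circ$ be the copy of the subcube.

Choose an integer $r\ge 1$ with $(r+1)\min_j\beta_j\ge3d$. Let $\Xi$ be the set of $\xi\in\{0,\dots,r\}^J$ such that $\xi_j=0$ whenever $\beta_j\ge d/2$. Put $\epsilon_j=c_1h^{\beta_j}$ and $\epsilon\xi=(\epsilon_j\xi_j)_j$. For any choice of $\xi_Q\in\Xi$, the $j$th coordinate of $\sum_Q\chi_Q\,\epsilon\xi_Q$ has Hölder norm at most $Cc_1$. We take $c_1$ small enough to keep the perturbed functions in the required neighborhood.

For $0<\nu\cdot\beta<d/2$, Lagrange interpolation on $\Xi$ gives weights $\lambda_\nu(\xi)$ such that $\sum_\xi\lambda_\nu(\xi)F(\xi)=\partial^\nu F(0)$ for all polynomials $F$ of degree at most $r$. In particular, $\sum_\xi\lambda_\nu(\xi)=0$. Taylor's theorem gives, for smooth $F$,
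$$\Big|\epsilon^{-\nu}\sum_\xi\lambda_\nu(\xi)F(\epsilon\xi)-\partial^\nu F(0)\Big|\le Cn^{-2}\sup_{|\zeta|\le r|\epsilon|}|\nabla^{r+1}F(\zeta)|,\tag{12}$$
since $\epsilon^{-\nu}|\epsilon|^{r+1}\le Ch^{2d}$.

**Proof of Proposition 9.** By uniform approximation, we may assume that the vector $a(x)=(a_\nu(x))_{|\nu|=1}$ is smooth, leaving constant coordinates unchanged. Write $\sum'$ for a sum over $\nu\in N^-$ with $|\nu|\ge2$. Choose $\delta$ so small that $\epsilon^{-\nu}=o(n^{1/2})$ for all these $\nu$.

Fix $u_0>0$. For $|u|\le u_0n^{-1/2}$, draw the $\xi_Q$ independently with probabilities
$$\pi_{Q,u}(\xi)=|\Xi|^{-1}+u\,{\sum}'a_\nu(x_Q)\,\epsilon^{-\nu}\lambda_\nu(\xi).$$
These sum to one, and they exceed $1/(2|\Xi|)$ for large $n$. Set
$$g=g_0(1+ua_0),\qquad \theta(x)=\theta_0(x)+ua(x)+\chi_Q(x)\,\epsilon\xi_Q\quad(x\in Q).$$
For large $n$, all these laws lie in $\mathcal N$ and respect the two optional restrictions in the proposition. Averaging over the $\xi_Q$ gives a model for the whole sample with the single parameter $u$. We bound its Fisher information $I_n(u)$.

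The covariates contribute $n\{E_0a_0^2+o(1)\}$. Given the covariates, responses in different cubes are independent, so their informations add. Fix an integer $M>1/\delta$. For a cube containing $x_1,\dots,x_m$ with $m\le M$, put
$$F(u,\zeta)=\prod_{l=1}^mp_{\theta_0(x_l)+ua(x_l)+\chi_Q(x_l)\zeta}(z_l),\qquad \overline D=\sum_{l=1}^mD(z_l).$$
The density of the responses in this cube is $\overline F_u=\sum_\xi\pi_{Q,u}(\xi)F(u,\epsilon\xi)$. By (2), on the relevant range each derivative of $F$ is bounded by $C\overline D^Ce^{o(1)\overline D}F(0,0)$. With (12), this gives
$$\overline F_u\ge e^{-o(1)\overline D}F(0,0),\qquad \big|\partial_u\overline F_u/F(0,0)-W\big|\le o(1)\,\overline D^Ce^{o(1)\overline D},$$
where
$$W=\frac{\partial_uF(0,0)+{\sum}'a_\nu(x_Q)\,\partial_\zeta^\nu F(0,0)}{F(0,0)}.$$
By the exponential moment in Aiii), the information in the cube is at most $\int W^2F(0,0)+o(1)\le C$, uniformly in $u$ and the design points.

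When $m=1$,
$$W=\sum_{|\nu|=1}a_\nu(x_1)S_\nu+{\sum}'a_\nu(x_Q)\,\chi_Q(x_1)^{|\nu|}S_\nu .$$
Let $\mathcal I$ be the denominator in (9). Since $\chi_Q=1$ on $Q^\circ$, the covariates and the cubes with one observation together contribute at most $n\{\mathcal I+C\kappa+o(1)\}$. This $C$ does not depend on $\kappa$.

The expected number of cubes with at least $m$ observations is $O(n^{1-(m-1)\delta})$. Thus cubes with between $2$ and $M$ observations contribute $o(n)$. In any remaining cube, revealing $\xi_Q$ can only increase the information, and it then is at most $C\sum'\epsilon^{-2\nu}+Cn\le Cn$. The expected number of such cubes is $o(1)$. Altogether,
$$I_n(u)\le n\{\mathcal I+C\kappa+o(1)\}.$$

Put $\overline\psi(u)=E[\psi\mid u]$, and let $\mathcal A$ be the expectation in the numerator of (9). Applying (12) to $\phi$ gives
$$\overline\psi'(u)=\mathcal A+O(\kappa)+o(1).$$
Given $u$, the functional $\psi$ is a sum of $k$ independent terms of size $O(1/k)$. Hence $\operatorname{var}(\psi\mid u)\le C/k=o(1/n)$.

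Give $u$ the squared cosine prior on its interval, whose Fisher information is $Cn/u_0^2$. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies
$$E\{\widehat\psi-\overline\psi(u)\}^2\ge\frac{\{E\overline\psi'(u)\}^2}{EI_n(u)+Cn/u_0^2}.$$
Replacing $\overline\psi(u)$ by $\psi$ changes the root mean squared error by $o(n^{-1/2})$, and the maximal risk is at least the Bayes risk. Let $n\to\infty$, then $u_0\to\infty$ and $\kappa\to0$. ∎

**Proof of Proposition 10.** Take $\theta_0$ and $c_\nu$ from (10). If $\beta_j>s$, then Av) gives $s(\theta_j)>s$, so $\theta_j$ has an influence function of level $s$ at $\theta_0$. Integrating it against the first identity in (10) shows that the coefficient of $\partial_j$ is zero. Thus $c_\nu\ne0$ only if $0<\nu\cdot\beta\le s$.

Take $\kappa=1/2$, fix a small $c_3>0$, and put
$$\lambda(\xi)=c_2h^s\sum_\nu c_\nu\,\epsilon^{-\nu}\lambda_\nu(\xi).$$
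For small enough $c_2$ we have $|\lambda|\le c_3$. By (2), (10) and (12),
$$\sum_\xi\lambda(\xi)=0,\qquad \Big\|\sum_\xi\lambda(\xi)p_{\theta_0+\epsilon\xi}\Big\|_{L_1}\le Cn^{-2},\qquad \sum_\xi\lambda(\xi)\phi(\theta_0+\epsilon\xi)\asymp h^s.\tag{13}$$

Fix an integer $M>1+1/\delta$. There are probability measures $\mu_+,\mu_-$ on $[1-c_3,1+c_3]$ that have different means but equal moments of orders $2,\dots,M$. To obtain them, solve a Vandermonde system for signed weights on $M+1$ points whose moments of orders $0,\dots,M$ are $0,1,0,\dots,0$. Then normalize the positive and negative parts.

We define two priors, indexed by $\omega=\pm1$. Independently for each cube, draw a uniform $\xi\in\Xi$, an independent uniform sign $\sigma$, and $G\sim\mu_{\omega\sigma}$. On that cube put
$$w(x)=1+\sigma\lambda(\xi)1\{x\in Q^\circ\},\qquad \widetilde g(x)=Gw(x),\qquad \theta(x)=\theta_0+\chi_Q(x)\,\epsilon\xi .$$
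Let $g=\widetilde g/\int\widetilde g$. These laws lie in $\mathcal M$ if $c_3$ is small. For any function $F(\sigma,\xi)$,
$$(E_+-E_-)[G^jF]=\frac12\int G^j\,d(\mu_+-\mu_-)\ \cdot\ E_\xi\{F(1,\xi)-F(-1,\xi)\}.\tag{14}$$

Consider a Poisson process with intensity $2n\widetilde g(x)p_{\theta(x)}(z)$. Its restrictions to the cubes are independent under either prior. On one cube, the density of an ordered configuration of $m$ points is
$$\frac{(2nG)^m}{m!}\exp\Big(-2nG\int_Qw\Big)\prod_{l=1}^mw(x_l)\,p_{\theta(x_l)}(z_l).$$
Expand the exponential. Its $i$th term carries the factor $G^{m+i}$ and has $L_1$ norm at most $(Cn/k)^{m+i}/(m!\,i!)$. We compare the two priors term by term, using (14).

- Terms with $m+i=0$ or $2\le m+i\le M$ agree, by the choice of $\mu_\pm$.
- The term $(m,i)=(0,1)$ agrees, by the first relation in (13).
- The term $(m,i)=(1,0)$ differs by at most $C(n/k)n^{-2}$ in $L_1$, by the second relation.
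- All remaining terms have total norm at most $C(n/k)^{M+1}$.

Summing over cubes, the two mixtures are within total variation distance $C/n+Cn^{1-M\delta}=o(1)$. With probability tending to one, the process has at least $n$ points. A random selection of $n$ of them is then an independent sample from $g(x)p_{\theta(x)}(z)$. So the two mixtures for samples of size $n$ are also within distance $o(1)$.

Finally, $\psi=\int\widetilde g\,\phi(\theta)\big/\int\widetilde g$. By (13) and (14), the denominator has the same mean under both priors, while the means of the numerator differ by an amount of exact order $h^s$. Both integrals have standard deviation $O(k^{-1/2})=o(h^s)$, because $s<d/2$. Hence $\psi$ lies within $o_P(h^s)$ of two constants that are at least $ch^s$ apart. Under one of the priors, any estimator errs by at least $ch^s/3$ with probability at least $1/2-o(1)$. Since $h^s\asymp n^{-(1+\delta)s/d}$, the proposition follows. ∎

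## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8, 1–14.

Bickel, P., Klaassen, C., Ritov, Y. and Wellner, J. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23, 11–29.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.

Chernozhukov, V. and Shi, C. (2026). Higher-order deep debiasing for nonlinear functionals of regression. arXiv:2612.28523.

Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

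Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kennedy, E. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Statist.* 17, 3008–3049.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Liu, L., Mukherjee, R., Newey, W. and Robins, J. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *Proceedings of ICML*.

Park (2026). Work on the expected conditional covariance under a rough design, as cited in Section 1.1.2 of *Extrapolation beyond overlap: Minimax risk and model sensitivity*, arXiv:2612.45279.

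Pfanzagl, J. (1990). *Estimation in Semiparametric Models: Some Recent Developments*. Springer.

Ritov, Y. and Bickel, P. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18, 925–938.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421. IMS.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2016). Technical report: Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:1601.05820.

Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* 16, 285–319.

Robins, J., Rotnitzky, A. and Zhao, L. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89, 846–866.

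Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* 3, 1305–1321.

Small, C. and McLeish, D. (1994). *Hilbert Space Methods in Probability and Statistical Inference*. Wiley.

Wang, L., Brown, L., Cai, T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36, 646–664.

Waterman, R. and Lindsay, B. (1996). Projected score methods for approximating conditional scores. *Biometrika* 83, 1–13.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 3702–3720.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
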